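# Tight Certificate Rates for Lasso Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dünner, Forte, Takáč and Jaggi (2016) showed that randomized coordinate descent certifies a Lasso solution with $n$ features to normalized accuracy $\epsilon$ in $O(n^2/\epsilon)$ steps. Their certificate is a duality gap obtained by bounding each coefficient, evaluated at an averaged iterate. We prove that its worst-case complexity is
$$\Theta\big(n/\epsilon+n^{4/3}/\epsilon^{2/3}\big)$$
for all $\epsilon\le c/\log n$. A random iterate needs $\Theta(n^{3/2}/\epsilon)$ steps. If the $L_1$-norm is bounded in place of the individual coefficients, the same iterates are certified in $\Theta(n/\epsilon)$ steps. The lower bounds come from explicit Lasso problems.

## 1 Introduction

A solver that uses a duality gap as its stopping rule runs until the gap is small, however good its iterate already is. Its cost is therefore set by the rate of the certificate, which need not be the rate of the objective.

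For the Lasso, the plain duality gap can be infinite arbitrarily close to a solution. Dünner et al. (2016) remove this obstacle with their *Lipschitzing trick*, which restricts the regularizer to a bounded set containing all iterates. They use an $L_1$-ball for general algorithms and a box for coordinate descent. For the box, their Corollary 10 gives a bound of $O(n^2/\epsilon)$ steps. The objective itself needs only $O(n/\epsilon)$ steps. The two bounds differ by the number of features, which is the large parameter in sparse regression.

In this paper we determine how much of this factor is real.

**Contributions.** Our results are collected in Table 1.

- We improve Corollary 10 of Dünner et al. to $O(n/\epsilon+n^{4/3}/\epsilon^{2/3})$, for the same algorithm, certificate and radius.
- Our main result is a matching lower bound. It also shows that the box certificate can remain of order $1/\log n$ after $n^{1/3}$ passes over the data, when the true error is $O(n^{-1/3})$.
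- We prove that averaging is necessary for the improved rate. The last iterate needs $\Omega(n^{3/2}/\epsilon)$ steps, and this order is exact for a random iterate.
- We show that the superlinear dependence on $n$ is caused by the box. It disappears for the ball.

| Bounding set | Output | Dünner et al. (2016) | This paper |
|---|---|---|---|
| box | averaged iterate | $O(n^2/\epsilon)$ | $\Theta(n/\epsilon+n^{4/3}/\epsilon^{2/3})$ |
| box | random iterate | $O(n^2/\epsilon)$, from their proof | $\Theta(n^{3/2}/\epsilon)$ |
| $L_1$-ball | either | $O(n^2/\epsilon)$, via the box | $\Theta(n/\epsilon)$ |

*Table 1. Steps needed for an expected gap of $\epsilon B^2R^2$, for $\epsilon\le c/\log n$. Here $B$ is the radius and $R$ the largest column norm.*

## 2 Related Work

**Coordinate solvers.** Bounds of $O(n/\epsilon)$ steps for the Lasso objective are due to Shalev-Shwartz & Tewari (2011) and Richtárik & Takáč (2014). They do not concern a computable certificate. The gap analysis of Dünner et al. (2016) extends that of SDCA (Shalev-Shwartz & Zhang, 2013). Our bound for the ball is a short adaptation of the same argument.

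**Separable certificates.** The box gap is a sum over coordinates, which makes it useful for choosing the next coordinate (Perekrestenko et al., 2017; Salehi et al., 2018). Perekrestenko et al. generalize the analysis to non-uniform and adaptive sampling. For uniform sampling, their worst-case bound is again $O(n^2/\epsilon)$. We know of no earlier lower bound separating this certificate from the objective.

**Last iterates.** For consistent linear systems, the last iterate of the randomized Kaczmarz method attains the rate of the averaged iterate in the Euclidean residual (Dereziński & Dong, 2026). The box gap measures violations of optimality in the $L_1$-norm, and there we find a polynomial separation.

**Borrowed techniques.** Lemma 1 is a discrete form of the martingale argument that random arrivals see time averages (Wolff, 1982). In our examples, coordinate steps act as pairwise averaging, as in gossip algorithms (Boyd et al., 2006). Lemma 7 uses the second-moment method for queues of Kingman (1962).

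## 3 Setup and Certificates

We consider the Lasso
$$\min_{\alpha\in\mathbb R^n}\ \mathcal D(\alpha):=\tfrac12\|A\alpha-b\|_2^2+\lambda\|\alpha\|_1 ,$$
with optimal value $\mathcal D^\star$. For the columns $A_i$ of $A$, write $N_i:=\|A_i\|_2^2$ and $\rho_i(\alpha):=A_i^\top(b-A\alpha)$. Following Dünner et al., we use
$$B:=\mathcal D(0)/\lambda,\qquad R:=\max_i\|A_i\|_2,$$
and we set $Q:=B^2R^2$. Positive and negative parts are written $x^+$ and $x^-$.

**Duality Gaps.** Restricting the regularizer to $\{\|\alpha\|_1\le B\}$ or to $[-B,B]^n$ gives, respectively,
$$G_{\rm ball}(\alpha)=\lambda\|\alpha\|_1-\langle\rho,\alpha\rangle+B\max_i\,(|\rho_i|-\lambda)^+,$$
$$G_{\rm box}(\alpha)=\lambda\|\alpha\|_1-\langle\rho,\alpha\rangle+B\sum_i(|\rho_i|-\lambda)^+ .$$
Both are convex in $\alpha$, and $\mathcal D-\mathcal D^\star\le G_{\rm ball}\le G_{\rm box}$.

**The Algorithm.** We study Algorithm 1 of Dünner et al. It starts at $\alpha^{(0)}=0$. At time $t$ it picks $i_t\in[n]$ uniformly and independently, and minimizes $\mathcal D$ exactly in that coordinate. We write $d_i^{(t)}$ for the step that coordinate $i$ would take if picked. The method is monotone, so $\|\alpha^{(t)}\|_1\le B$.

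An *epoch* is $n$ steps, and a run has $T=kn$ steps. The output is formed from the *window* $T_0\le t<T$, which lasts $\ell:=(T-T_0)/n$ epochs. It is either the average $\bar\alpha$ of the iterates in the window, or one of them, $\hat\alpha$, chosen uniformly at random.

## 4 Improved Primal-Dual Rates

The following lemma explains what averaging does to the box gap.

**Lemma 1.** *Let $M_i:=\sum_{t=T_0}^{T-1}d_i^{(t)}\big(\mathbf 1\{i_t=i\}-\frac1n\big)$, a sum of martingale differences. Then*
$$\frac1n\sum_{t=T_0}^{T-1}d_i^{(t)}=\alpha_i^{(T)}-\alpha_i^{(T_0)}-M_i ,\tag{1}$$
$$(|\rho_i(\bar\alpha)|-\lambda)^+\le\frac{N_i}{\ell}\,\big|\alpha_i^{(T)}-\alpha_i^{(T_0)}-M_i\big| .\tag{2}$$

The displacements in (2) sum to at most $2B$ in absolute value, whatever the dimension. Only the sampling errors $M_i$ can introduce a dependence on $n$.

**Theorem 2.** *For every Lasso problem, every $T=kn$ with $k\ge4$, and $T_0=\lfloor T/2\rfloor$:*

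*(a)* $\ \mathbb E\,G_{\rm ball}(\bar\alpha)\le\mathbb E\,G_{\rm ball}(\hat\alpha)\le16Q/k$;

*(b)* $\ \mathbb E\,G_{\rm box}(\hat\alpha)\le16Q/k+Q\min\{3,\ 8\sqrt n/k\}$;

*(c)* $\ \mathbb E\,G_{\rm box}(\bar\alpha)\le20Q/k+Q\min\{3,\ 12\sqrt n/k^{3/2}\}$.

Bound (c) has three phases. It is of constant order for $n^{1/3}$ epochs, decays as $k^{-3/2}$ until epoch $n$, and decays as $1/k$ afterwards.

## 5 Lower Bounds

### 5.1 Matching Rates

All three phases occur.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $k\ge4$ be integers and $T=kn$. For each statement below there is a Lasso problem with $n$ features on which it holds for all $T/6\le T_0\le T/2$:*

*(a)* $\ \mathbb E\,\mathcal D(\hat\alpha)-\mathcal D^\star\ge\mathbb E\,\mathcal D(\bar\alpha)-\mathcal D^\star\ge cQ/k$;

*(b)* $\ \mathbb E\,G_{\rm box}(\hat\alpha)\ge cQ\min\{1/\log k,\ \sqrt n/k\}$;

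*(c)* $\ \mathbb E\,G_{\rm box}(\bar\alpha)\ge cQ\min\{1/\log k,\ \sqrt n/k^{3/2}\}$.

Fix a certificate, an output and a rule $T\mapsto T_0(T)$. Their *complexity* is the least $T_\epsilon$ such that the expected gap is at most $\epsilon Q$ for all $T\ge T_\epsilon$ and all problems with $n$ features.

**Corollary 4.** *There is an absolute constant $c>0$ such that, for $n\ge2$, $\epsilon\le c/\log n$ and $T_0(T)=\lfloor T/2\rfloor$, the complexities are those of Table 1. The lower bounds hold for every rule with $T/3\le T_0(T)<T$.*

The rule $T_0(T)=T-1$ returns the last iterate, which therefore needs $\Omega(n^{3/2}/\epsilon)$ steps for the box gap. Remark 2 of Dünner et al. suggests, by comparing upper bounds, that averaging helps. Corollary 4 proves that it does, by a factor of at least order $\sqrt n$ when $\epsilon\le 1/n$.

### 5.2 The Construction

We outline the example behind Theorem 3(c). For (2) to be tight, most coordinates must have $|M_i|\asymp B/\sqrt{nk}$. The $L_1$-budget does not allow them all to be this large at once, so they have to take turns.

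A network of $O(k)$ columns produces about one pulse per epoch and sends it to one of $k$ random locations. Each location has a group of order $n/k$ *probe* columns, whose correlations normally sit at the threshold $\lambda$. A pulse lifts the group above the threshold for about one epoch. A probe that is not picked during the pulse never reacts, and its violation survives in the average.

The difficulty is to keep the probes at the threshold between pulses. Giving each probe its own response of size $\lambda$ would make $\mathcal D(0)$, and hence $B$, too large. The probes must therefore share a row of $A$. Through that row, a reacting group pushes all other groups below the threshold, which could cancel their violations. We prevent this with *buffer* columns, which give up weight as fast as the probes take it.

### 5.3 Relative Accuracy

In the examples for Theorem 3(b) and (c), $\mathcal D(0)$ is of order $Q/k$, and the box gap can exceed the initial objective. A second construction shows that the exponents do not depend on this feature.

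**Theorem 5.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all sufficiently large integers $k$ and all $k^\gamma\le n\le k^{2-\gamma}$. Some Lasso problem with $n$ features has $\mathcal D(0)\ge Q/9$ and, for $T=kn$ and all $T/6\le T_0\le T/2$,*
$$\mathbb E\,G_{\rm box}(\hat\alpha)\ge c_\gamma Q\sqrt n/k,\qquad \mathbb E\,G_{\rm box}(\bar\alpha)\ge c_\gamma Q\sqrt n/k^{3/2}.$$

Thus $\Omega(n^{4/3}/\epsilon^{2/3})$ steps are also needed to reach a gap of $\epsilon\,\mathcal D(0)$, whenever $1/n\le\epsilon\le n^{-\beta}$ for a fixed $\beta>1/4$.

## 6 Conclusions

We have determined the complexity of both Lipschitzing certificates for uniform coordinate descent on the Lasso. They cost the same to evaluate, but only the ball gap keeps pace with the objective, so it is the better stopping rule.

Our examples depend on $n$ and $k$, and their constants are very small. We leave open a logarithmic factor in the first phase, lower bounds for windows that begin at time zero, and a matching upper bound for the last iterate.

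## References

Boyd, S., Ghosh, A., Prabhakar, B., and Shah, D. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.

Dereziński, M. and Dong, X. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

Dünner, C., Forte, S., Takáč, M., and Jaggi, M. Primal-dual rates and certificates. *ICML*, 2016.

Hall, P. and Heyde, C. C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Kingman, J. F. C. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

Perekrestenko, D., Cevher, V., and Jaggi, M. Faster coordinate descent via adaptive importance sampling. *AISTATS*, 2017.

Richtárik, P. and Takáč, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Math. Program.*, 2014.

Salehi, F., Thiran, P., and Celis, L. E. Coordinate descent with bandit sampling. *NeurIPS*, 2018.

Shalev-Shwartz, S. and Tewari, A. Stochastic methods for $\ell_1$-regularized loss minimization. *JMLR*, 2011.

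Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

Wolff, R. W. Poisson arrivals see time averages. *Oper. Res.*, 1982.

# Appendix

## A Basic Facts

**Steps.** An exact step satisfies $|\rho_i-N_id_i|\le\lambda$ and decreases $\mathcal D$ by at least $N_id_i^2/2$. Zero columns keep coefficient zero, so we may pad an example with them.

All examples have $\lambda=1$, and we call $x_i:=\rho_i-1$ the *excess* of column $i$. The soft-thresholding formula gives
$$N_i\alpha_i+x_i\ge-2\quad\Longrightarrow\quad d_i=\max\{x_i/N_i,\,-\alpha_i\}.\tag{3}$$
Bounding each term of the box gap gives, for $\|\alpha\|_1\le B$,
$$G_{\rm box}(\alpha)\ge\sum_i(B-|\alpha_i|)\,x_i^+ .\tag{4}$$

**Drifts.** The drift of an adapted process $X_t$ is
$$\Delta X_t:=n\,\mathbb E[X_{t+1}-X_t\mid i_0,\dots,i_{t-1}].$$
It is the sum of the changes of $X$ over the $n$ possible picks. If $\tau$ is a stopping time and $X_t\ge0$ for $t\le\tau$, then
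$$\mathbb E[X_{t+1};\,t+1<\tau]\le\mathbb E[X_t+\Delta X_t/n;\ t<\tau].\tag{5}$$
We write $\langle X\rangle:=\frac1n\sum_{t<T}\mathbb E[X_t;\,t<\tau]$, and $\langle X\rangle_w$ for the same sum restricted to the window.

## B Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Identity (1) holds because $\sum_td_i^{(t)}\mathbf 1\{i_t=i\}$ is the displacement of coordinate $i$. Since $\rho_i$ is affine, averaging $|\rho_i-N_id_i|\le\lambda$ over the window gives (2). ∎

*Proof of Theorem 2.* (a) Let $\Gamma:=-\Delta\mathcal D$, and let $u$ maximize $\langle\rho,u\rangle-\lambda\|u\|_1$ over $\|u\|_1\le B$. Compare each exact step with the step $s(u_i-\alpha_i)$, for $s\in[0,1]$. Since $\|u-\alpha\|_2\le2B$, summing over $i$ gives
$$\Gamma\ge s\,G_{\rm ball}-2s^2Q.\tag{6}$$
Hence $e_t:=\mathbb E\,\mathcal D(\alpha^{(t)})-\mathcal D^\star$ satisfies $e_{t+1}\le(1-s/n)e_t+2s^2Q/n$.

The optimality conditions give $e_0=\frac12\|A\alpha^\star\|^2\le Q/2$. Induction with $s=2n/(t+2n)$ then yields $e_t\le8Qn/(t+2n)$, so $e_{T_0}\le16Q/k$. As $\ell\ge k/2$, the window average of $\mathbb E\,\Gamma$ is at most $32Q/k^2$. Now use (6) with $s=4/k$, and convexity.

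(b) Put $V(\alpha):=\sum_i(|\rho_i|-\lambda)^+$, so that $G_{\rm box}\le G_{\rm ball}+BV$. At every iterate,
$$V\le\sum_iN_i|d_i|\le R\sqrt{2n\Gamma}.$$
Thus $B\,\mathbb EV(\hat\alpha)\le8Q\sqrt n/k$. Moreover,
$$|d^{(t)}_{i_t}|\le2|\alpha^{(t)}_{i_t}|+\|\alpha^{(t+1)}\|_1-\|\alpha^{(t)}\|_1 .$$
Taking expectations and summing, the window average of $\mathbb E\|d\|_1$ is at most $2B+B/\ell\le3B$. So $B\,\mathbb EV(\hat\alpha)\le3Q$.

(c) Orthogonality of martingale differences gives $\sum_iN_i\,\mathbb EM_i^2\le2e_{T_0}$. By (2) and Cauchy–Schwarz,
$$B\,\mathbb EV(\bar\alpha)\le\frac B\ell\Big(2BR^2+R\sqrt{2ne_{T_0}}\Big)\le\frac{4Q}k+\frac{12Q\sqrt n}{k^{3/2}}.$$
The alternative bound $3Q$ follows from (b) by convexity. ∎

## C Proof of Theorem 3

### C.1 Proof of Part (a)

Take a single row, with $A_1=1/(1+\delta)$, $A_2=1$, $b=3$ and $\delta=1/(2k)$. Then $Q<21$ and $\mathcal D^\star=5/2$.

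By (3) and induction, $\alpha\ge0$ and the residual $r$ is at least $1$. A pick of column 1 leaves $r\le1+\delta$, and a pick of column 2 leaves $r=1$.

Let $E$ be the event, of probability $1/2$, that column 1 is picked before column 2. On $E$, each pick of column 2 adds at most $\delta$ to $\alpha_2$. Hence $\mathbb E[\bar\alpha_2;E]\le\delta k=1/2$. For $\alpha\ge0$,
$$\mathcal D(\alpha)=\tfrac12r^2+(1+\delta)(3-r)-\delta\alpha_2\ge\mathcal D^\star+\delta(2-\delta/2-\alpha_2).$$
Integrating over $E$ gives $\mathbb E\,\mathcal D(\bar\alpha)-\mathcal D^\star\ge\delta/4$. The comparison with $\hat\alpha$ is convexity. ∎

### C.2 The Instance for Parts (b) and (c)

We use a small absolute constant $\theta\le10^{-3}$ and a large absolute integer $K_0$, and take $k$ large in terms of both. Constants hidden in $\lesssim$ do not depend on $\theta$ or $K_0$. Given integers $K_0\le K\le k$ and $m\ge1$, set
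$$P=Km,\quad \kappa=\frac1{4\sqrt m},\quad a^2=\frac1{20k},\quad\omega^2=\frac\theta k,$$
$$L=100\log k,\quad p=\frac1L,\quad\nu=\frac p{1-p},\quad S=\frac{3L}\kappa .$$
We assume $S\le k$ and $5P\le n$.

There are one *inlet*, $K$ *pipes*, $K$ *drains*, $K$ groups of $m$ *probes*, and $P$ *buffers*. The rows correspond to orthonormal vectors $e_{\rm src},e_{\rm pool},e_0,\dots,e_K$, together with one vector $e_i'$ for each probe and each buffer. The response is
$$b=\frac4a\,e_{\rm src}+\Big(\frac1\omega+\omega S\Big)e_{\rm pool}+2e_0+\sum_{j=1}^Ke_j-\kappa\sum_{\text{probes }i}e_i' .$$
Let $S_p$ and $S_b$ be the sums of the probe and buffer coefficients. Define
$$z=1-a^2\alpha_{\rm inlet},\qquad y=\alpha_{\rm inlet}-\sum_j\alpha_{{\rm pipe}\,j},\qquad h=S-S_p-S_b,$$
$$\xi_j=\alpha_{{\rm pipe}\,j}-\alpha_{{\rm drain}\,j}-\kappa\sum_{i\in\text{group }j}\alpha_i .$$
The columns, and their excesses by direct computation, are as follows.

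| Column | Vector | Excess |
|---|---|---|
| inlet | $ae_{\rm src}-e_0$ | $z-y$ |
| pipe $j$ | $e_0-e_j$ | $y-\xi_j$ |
| drain $j$ | $e_j$ | $\xi_j$ |
| probe $i$ in group $j$ | $\kappa e_j+\omega e_{\rm pool}+e_i'$ | $\kappa\xi_j+\omega^2h-\alpha_i$ |
| buffer $i$ | $\omega e_{\rm pool}+\omega\sqrt\nu\,e_i'$ | $\omega^2(h-\nu\alpha_i)$ |

We have $R^2=2$ and $160k\le B\le k/\theta$. Every probe has squared norm $N=1+\kappa^2+\omega^2\le2$.

If $\mathcal D(\alpha)\le\mathcal D(0)$, the row $e_i'$ shows that each probe has $|\alpha_i|\le1+\sqrt{2B}\le B/2$. So (4) gives, for iterates and their averages,
$$G_{\rm box}\ge\frac B2\sum_{\rm probes}x_i^+\ge\frac{\theta Q}{4k}\sum_{\rm probes}x_i^+ .\tag{7}$$

Keeping only the pool row, we have
$$\mathcal D\ge\tfrac12\big(b_{\rm pool}-\omega(S_p+S_b)\big)^2+S_p+S_b\ge\tfrac12b_{\rm pool}^2-\tfrac12\omega^2S^2 .$$
Hence $\mathcal D(0)-\mathcal D^\star\le165k$. With $Z:=\sum_{\rm probes}d_i^2$, this implies
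$$\frac1n\sum_{t<T}\mathbb EZ_t\le330k .\tag{8}$$

### C.3 The Dynamics

Define
$$\Phi=y^++\sum_j\xi_j^++\kappa S_p,\qquad\Psi=y^-+\sum_j\xi_j^-,$$
$$W_t=\kappa\omega^2\sum_{u<t}h_u^+\,\mathbf 1\{i_u\text{ is a probe}\}.$$
Let $\tau$ be the first time at which $W>1/100$, or $\Phi>L$, or the inlet has been picked more than $2k$ times.

We claim that $\alpha\ge0$ and $\Psi\le W$ up to and including time $\tau$, and that (3) applies to every column before $\tau$.

Suppose the first two properties hold at some $t<\tau$. Each inlet step is at most $1.01$, so $z\in[0.8,1]$. Also $y\le\alpha_{\rm inlet}$, $\xi_j\le\alpha_{{\rm pipe}\,j}$ and $\omega^2h\ge-\omega^2B\ge-1$. For the five column types in order, $N_i\alpha_i+x_i$ is therefore at least
$$z,\qquad y,\qquad\xi_j,\qquad\kappa\xi_j+\omega^2h,\qquad\omega^2h .$$
All of these exceed $-2$, so (3) applies. The picks act as follows.

- The inlet makes $y$ equal to the new value of $z$, which lies in $[0.8,1]$.
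- Pipe $j$ moves $y$ and $\xi_j$ toward their mean and preserves their sum. They reach the mean if $y\ge\xi_j$.
- Drain $j$ moves $\xi_j$ toward $0$. It reaches $0$ if $\xi_j\ge0$.
- Buffer $i$ replaces $(\alpha_i,h^+,h^-)$ by $\big((1-p)(\alpha_i+h)^+,\ p(\alpha_i+h)^+,\ (\alpha_i+h)^-\big)$.
- Probe $i$ in group $j$ lowers $h$ by $d_i$ and $\xi_j$ by $\kappa d_i$, where
$$-\alpha_i\le d_i\le\kappa\xi_j^++\omega^2h^+-\alpha_i/2 .\tag{9}$$

Only a probe can increase $\Psi$. By (9), it does so by at most the increment of $W$. This proves the claim.

We record two consequences. First, a probe step preserves $\Phi-\Psi$. So $\Phi-W$ can increase only at inlet picks, and then by at most $1$. Second, a step that increases $S_b$ leaves $h\ge0$. So $S_b\le S$ up to time $\tau$.

**Lemma 6.** *We have $\mathbb E[\Phi_t;\,t<\tau]\le5$ for all $t$, and*
$$P\langle h^+\rangle\le18k/\kappa,\qquad\mathbb EW_{\tau\wedge T}\le18\theta,\qquad\Pr(\tau<T)\le2000\,\theta .$$

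*Proof.* Let $Y=1+\Phi+\kappa S_p-2W$. Increments of $W$ are at most $\theta$, so $\Phi\le Y\le1+2\Phi$ for $t\le\tau$. The list above and $\kappa^2m=1/16$ give, before $\tau$,
$$\Delta Y\le1-y^+-\tfrac{15}{16}\sum_j\xi_j^+-\tfrac\kappa2S_p\le1-\tfrac12\Phi\le\tfrac14(5-Y).\tag{10}$$
Since $Y_0=1$, the first claim follows from (5). In particular $\langle S_p\rangle\le5k/\kappa$.

Next, $\Delta h^+\le-Ph^+/2+pS+S_p$. Summing over time gives
$$P\langle h^+\rangle\le2(S+kpS+5k/\kappa)\le18k/\kappa .$$
Therefore $\mathbb EW_{\tau\wedge T}=\kappa\omega^2P\langle h^+\rangle\le18\theta$.

It remains to bound the three causes of stopping. The condition on $W$ has probability at most $1800\theta$ by Markov's inequality. The condition on inlet picks has probability at most $e^{-k/3}$ by the Chernoff bound.

For the condition on $\Phi$, cover the run by at most $k$ consecutive stretches of $J=\lceil24\log k\rceil$ epochs. By (10), $\Delta Y\le-Y/8$ while $Y>10$. So a given stretch lies before $\tau$ and has $Y>10$ throughout with probability at most $Le^{-J/8}\le Lk^{-3}$. It contains more than $2J$ inlet picks with probability at most $k^{-8}$.

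Suppose none of these events occurs and $\tau<T$. Then $\Phi\le10$ at some time at most two stretches before $\tau$, possibly time $0$. Hence $\Phi_\tau\le11+4J\le L$, and $\Phi$ is not the cause of stopping. ∎

### C.4 The Buffers Hold the Threshold

**Lemma 7.** *We have $\langle\omega^2h^-\rangle_w\lesssim\theta\kappa\,(1+L/K)$.*

*Proof.* Work before $\tau$, where $h^-\le S_p\le L/\kappa$. Let $U=(h^+)^2+\sum_{\rm buffers}\alpha_i^2$.

After a buffer step, the new value of $(h^-)^2$ is at most $(h^--\alpha_i)^2$. After a probe step it is at most $(h^-+d_i)^2$. If $h<0$, then $S_b\ge2L/\kappa$, while (9) gives $\sum_{\rm probes}d_i\le\kappa mL=L/(16\kappa)$. Therefore
$$\Delta(h^-)^2\le-\frac{2L}\kappa h^-+U+Z .$$

After a buffer step, the new value of $\alpha_i^2+(h^+)^2$ is at most $(1-p)(\alpha_i+h^+)^2$, because $(1-p)^2+p^2\le1-p$. A probe step increases $(h^+)^2$ by at most $2\alpha_ih^++d_i^2$. As $S_p+S_b\le S$ when $h>0$,
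$$\Delta U\le-U/L+2Sh^++Z .$$

For $H=(h^-)^2+2LU$, these two bounds and $h^-\le L/\kappa$ give
$$\Delta H\le-\frac L\kappa h^--\frac H{2L}+F,\qquad F:=4LSh^++3LZ .$$
Apply (5), using the term $-H/(2L)$ before $T_0$ and the term $-(L/\kappa)h^-$ afterwards. Since $T_0\ge T/6$,
$$\frac L\kappa\langle h^-\rangle_w\le H_0\,e^{-k/(12L)}+\langle F\rangle .$$
Here $H_0\le2Lk^2$, so the first term is at most $1$ for large $k$. Lemma 6, (8) and $\kappa^2P=K/16$ give $\langle F\rangle\lesssim Lk(1+L/K)$. Multiplying by $\kappa\omega^2/L$ proves the lemma. ∎

### C.5 Counting Pulses

Choose at least $k/7$ and at most $k$ disjoint blocks of $3n$ steps in $[T/2,T)$. In each block, define:

- $u$, the first inlet pick, provided it is among the first $n$ steps of the block;
- $v$, the first pipe pick after $u$, provided $v\le u+n$. Let $j$ be that pipe.

For a probe $i$ of group $j$, let $t$ be the first pick after $v$ of either $i$, pipe $j$ or drain $j$. Call $t$ a *hit of $i$* if $t\le v+n$, $i_t=i$, and probes of group $j$ are picked at most $2m$ times strictly between $v$ and $t$.

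Hits depend only on the picks in their own block. A block contains at most $m$ of them.

Each of the three deadlines is met with conditional probability at least $1/2$. Given $v$, $t\le v+n$ and $i_t=i$, the number of intermediate picks from the group has mean at most $(n-1)(m-1)/(n-3)\le m$. So a given probe has a hit in a given block with probability at least
$$\frac18\cdot\frac1K\cdot\frac13\cdot\frac12=\frac1{48K}.\tag{11}$$

Call a hit *spoiled* if $\tau<T$, or $\alpha_i^{(v)}>\kappa/10$, or $\omega^2h_t^->\kappa/10$.

**Lemma 8.** *At an unspoiled hit, $x_i\ge\kappa/8$ and $d_i\ge\kappa/16$. The expected number of spoiled hits is at most $mk/1000$.*

*Proof.* At time $v$ we have $y\ge0.8$ and $\xi_j\ge-0.01$, so the pipe step leaves $\xi_j\ge0.39$. By (9), at time $t$,
$$\xi_j\ge0.39\,(1-\kappa^2)^{2m}-0.01\ge0.33 .$$
Since $\alpha_i^{(t)}=\alpha_i^{(v)}$, we get $x_i\ge0.13\kappa$ and $d_i=x_i/N\ge\kappa/16$.

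By Lemma 6, the event $\tau<T$ spoils at most $2000\,\theta mk$ hits in expectation. It remains to count the other two causes before $\tau$.

Given $v$ and the earlier picks, $j$ is uniform. So the conditional mean number of probes in group $j$ with $\alpha_i^{(v)}>\kappa/10$ is at most
$$\frac{10S_p}{\kappa K}\le\frac{160m\,\Phi_v}K .$$
From the start of the block, $\Phi$ grows by at most the number of inlet picks plus $1$. Hence $\mathbb E[\Phi_v;\,v<\tau]\le5+3+1$, and this cause contributes at most $1440\,mk/K_0$.

Finally, by Lemma 7, the expected number of probe picks in the window, before $\tau$, with $\omega^2h^->\kappa/10$ is at most
$$\frac{10P}\kappa\langle\omega^2h^-\rangle_w\lesssim\theta m(K+L)\lesssim\theta mk .$$
Take $\theta$ small and $K_0$ large. ∎

### C.6 Proof of Parts (b) and (c)

Take $K=K_0$ for (b) and $K=k$ for (c). In both cases let
$$m=\min\big\{\lfloor n/(5K)\rfloor,\ \lfloor(k/(12L))^2\rfloor\big\}.$$
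If $k$ is below an absolute constant or $n<5K$, the claimed bound is $O(Q/k)$ and follows from (a). Otherwise the assumptions of C.2 hold, and it suffices to prove a lower bound of order $\theta Q\sqrt m/k$. By (7), we must show that the output satisfies
$$\mathbb E\sum_{\rm probes}x_i^+\gtrsim\kappa m .\tag{12}$$

**Part (b).** By (11) and Lemma 8, the expected number of unspoiled hits is at least $mk/336-mk/1000$. Therefore
$$\ell\ \mathbb E\sum_{\rm probes}x_i(\hat\alpha)^+=\mathbb E\sum_{t=T_0}^{T-1}x_{i_t}(\alpha^{(t)})^+\,\mathbf 1\{i_t\text{ is a probe}\}\gtrsim\kappa mk .$$
As $\ell\le k$, this gives (12).

**Part (c).** Now $P=mk$. By (11) and independence of the blocks, each probe has a hit with probability at least $1-e^{-1/336}\ge1/400$. So in expectation at least $P/400-P/1000$ probes have an unspoiled hit.

At such a hit, the martingale defining $M_i$ jumps by at least $\kappa/32$. Its maximum absolute value is then at least $\kappa/64$. Doob's maximal inequality and $\mathbb EM_i=0$ give
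$$\sum_{\rm probes}\mathbb EM_i^-=\frac12\sum_{\rm probes}\mathbb E|M_i|\ge10^{-5}\kappa P .\tag{13}$$
By Cauchy–Schwarz, (8) and Lemma 6, the event $\tau<T$ contributes at most $(2000\theta\cdot P\cdot330k)^{1/2}\lesssim\sqrt\theta\,\kappa P$ to the left side.

On the event $\tau\ge T$, formula (3) gives, for a probe $i$ of group $j$,
$$x_i=Nd_i-(N\alpha_i+x_i)^-\ge Nd_i-\kappa\xi_j^--\omega^2h^- .$$
Sum over the window and use (1) and $\alpha_i^{(T)}\ge0$:
$$\ell\,x_i(\bar\alpha)^+\ge M_i^--2\alpha_i^{(T_0)}-\frac1n\sum_t\kappa\xi_j^--\frac1n\sum_t\omega^2h^- .$$
Now sum over the probes and integrate over $\{\tau\ge T\}$. By Lemmas 6 and 7, the three subtracted terms contribute at most
$$\frac{2L}\kappa=\frac{32L}k\,\kappa P,\qquad\kappa mk\,\mathbb EW_{\tau\wedge T}\le18\theta\kappa P,\qquad P\langle\omega^2h^-\rangle_w\lesssim\theta\kappa P .$$
For small $\theta$ and large $k$, all four losses together are at most $\frac12\cdot10^{-5}\kappa P$. Subtracting them from (13) and dividing by $\ell\le k$ gives (12). ∎

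## D Proof of Corollary 4

The upper bounds follow from Theorem 2.

For the lower bounds, start from $T=kn$ and apply the map $T_0(\cdot)$ repeatedly until the value is at most $T/2$. The final value $T'$ is at least $T/6$, and the windows obtained partition $[T',T)$.

The average over $[T',T)$ is a convex combination of the averages over these windows. Likewise, the random iterate is a mixture of their random iterates. Since the gaps are convex, the relevant bound of Theorem 3 holds for the output at some time in $(T/2,T]$.

Choose $k$ to be a small constant multiple of $1/\epsilon$, $\sqrt n/\epsilon$ or $n^{1/3}\epsilon^{-2/3}$, for parts (a), (b) and (c) respectively. In each case $\epsilon\log k\le\epsilon\log(n/\epsilon)$, which is as small as we wish when $\epsilon\le c/\log n$ with $c$ small. The bound of Theorem 3 then exceeds $\epsilon Q$, so $T_\epsilon>kn/2$. ∎

## E Proof of Theorem 5

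The symbols of Appendix C are redefined here. Fix an even integer $q\ge24/\gamma$. Hidden constants, and the constants $c$ and $C$, depend only on $q$. We take $\theta$ small in terms of $q$, and then $k$ large.

**The instance.** Let $P$ be the largest even integer at most $n-2$. Set $\delta=\theta/k$, $\kappa^2=\theta/P$ and $s=\kappa\delta$. Give $P$ probes signs $\sigma_i=\pm1$ that sum to zero. All sums below range over the probes. Take
$$A_1=\frac{e_1}{1+\delta},\qquad A_2=e_1,\qquad A_i=\sigma_i\kappa e_1+e_2+e_i',$$
$$b=\tfrac32(e_1+e_2)-\kappa\sum\sigma_ie_i' .$$
Then $2\le B\le3$ and $R^2=N:=2+\kappa^2\le3$, so $Q\le9\mathcal D(0)$.

The vector $r^\circ=b-\frac12(e_1+e_2)$ satisfies $\|A^\top r^\circ\|_\infty\le1$. Write the residual as $r=r^\circ+\xi e_1+he_2-\sum\alpha_ie_i'$, so that
$$\xi=\tfrac12-\frac{\alpha_1}{1+\delta}-\alpha_2-\kappa\sum\sigma_i\alpha_i,\qquad h=\tfrac12-\sum\alpha_i .$$
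From $\|\alpha\|_1\ge\langle r^\circ,A\alpha\rangle$ and $\mathcal D(\alpha)\le\mathcal D(0)$ we get $\|r-r^\circ\|^2\le1/2$. All excesses therefore exceed $-2$. Hence (3) always applies, $\alpha\ge0$, and $\sum\alpha_i\le2$.

Each probe has $\alpha_i\le1$, so (4) gives $G_{\rm box}\ge\sum x_i^+$. With $\zeta:=\kappa\xi$, the probe excesses are $x_i=h-\alpha_i+\sigma_i\zeta$.

With probability at least $0.4$, column 1 is picked in the first epoch and before column 2. We condition on this event and on the history through that pick, and consider only later times.

Let $\tau_1$ be the first time with $\alpha_2>1/8$. Before $\tau_1$, a pick of column 1 sets $\zeta=s$. A pick of column 2 moves $\zeta$ toward $0$, and reaches $0$ if $\zeta\ge0$.

**Step 1: a moment bound.** Put $\mu=1/(2P+2)$, $u_i=\alpha_i-\mu$ and $\eta=h-\mu$, so that $\eta+\sum u_i=0$. For a large constant $C_1$, let
$$\Lambda=\eta^q+\sum u_i^q+C_1P\zeta^q .$$
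We claim that, before $\tau_1$,
$$\Delta\Lambda\le-c\Big(\Lambda+\sum d_i^q\Big)+CPs^q .\tag{14}$$

Let $J_i=|\alpha_i-h^+|\,|\alpha_i-h|^{q-1}$. By (3), $|d_i|\le|\alpha_i-h^+|+|\zeta|$, so $d_i^q\lesssim J_i+\zeta^q$. We also have
$$\eta^q+\sum u_i^q\lesssim\sum J_i .\tag{15}$$
For $h\ge0$, this follows from $J_i=(u_i-\eta)^q$ and $(P+1)\eta=\sum(\eta-u_i)$. For $h<0$, it follows from $\sum J_i\ge\sum\alpha_i^q+h^q$ and $\sum\alpha_i^q\ge P\mu^q$.

A probe step replaces $(u_i,\eta)$ by $(u_i+d_i,\eta-d_i)$. There are two cases.

- If $|\zeta|\le|\eta-u_i|/2$, then $d_i$ has the sign of $\eta-u_i$, and $|\alpha_i-h^+|/6\le|d_i|\le\frac34|\eta-u_i|$. Moving both entries to their mean would lower $u_i^q+\eta^q$ by at least $2((\eta-u_i)/2)^q$. By convexity and symmetry along this segment, the actual step lowers it by at least $cJ_i$.
- Otherwise $|d_i|\le2|\zeta|$ and $J_i\lesssim\zeta^q$. The increase of $u_i^q+\eta^q$ is at most $C|\zeta|(|u_i|+|\zeta|)^{q-1}$.

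By Young's inequality and (15), the drift of $\eta^q+\sum u_i^q$ is thus at most $-c\sum J_i+CP\zeta^q$.

A probe step changes $\zeta$ by $\pm\kappa^2d_i$, so it raises $P\zeta^q$ by at most $C\theta(\zeta^q+d_i^q)$. Columns 1 and 2 together contribute at most $P(s^q-\zeta^q)$ to the drift of $P\zeta^q$. Choosing $C_1$ large and then $\theta$ small proves (14).

Initially $\Lambda\lesssim1$. So (5) and (14) give
$$\mathbb E[\Lambda_t;\,t<\tau_1]\lesssim Ps^q\qquad\text{for }t\ge t_1:=n\lceil\log^2k\rceil .\tag{16}$$

**Step 2: stopping.** Between consecutive picks of column 1 before $\tau_1$, the formula for $\xi$ shows that $\alpha_2$ gains at most $\delta+4\kappa$. Its expected gain before $t_1\wedge\tau_1$ is therefore $o(1)$.

After $t_1$, each pick of column 2 adds at most $|\xi|$, and (16) gives $\mathbb E[|\xi_t|;\,t<\tau_1]\lesssim\delta$. Markov's inequality yields $\Pr(\tau_1<T)\lesssim\theta$.

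Let $\bar s=sk^{\gamma/4}$. Let $\tau$ be the earlier of $\tau_1$ and the first $t\ge T_0$ with $\Lambda_t>\bar s^q$. By (16), $TP\le k^5$ and a union bound, $\Pr(\tau<T)\lesssim\theta$.

For $T_0\le t<\tau$ we have $|\eta|,|u_i|,|\zeta|\le\bar s$. These quantities are still $O(\bar s)$ one step later. Since $n\le k^{2-\gamma}$, we have $\bar s=o(\mu)$. Hence $d_i=x_i/N$ for every probe when $T_0\le t<\tau$.

**Step 3: the steps have size $s$.** Let $X=\sum\sigma_ix_i=P\zeta-\sum\sigma_iu_i$, and consider $T_0\le t<\tau$. A probe step changes $X$ by $-(1+\theta)\sigma_ix_i/N$. The probes therefore contribute at least $-2X^2$ to $\Delta X^2$.

One of columns 1 and 2 changes $X$ by at least $Ps/2$ in absolute value. Using $(X+v)^2-X^2\ge v^2/2-2X^2$ for both columns, we obtain
$$\Delta X^2\ge(Ps)^2/8-6X^2 .$$
Sum from $T_0$ to $\tau\wedge T$, on the event $\tau>T_0$. The final value of $X^2$ is $O((P\bar s)^2)=o(k)(Ps)^2$, so $\langle X^2\rangle_w\gtrsim k(Ps)^2$. Together with $X^2\le9P\sum d_i^2$, (14) and (16), this gives
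$$\Big\langle\sum d_i^2\Big\rangle_w\gtrsim kPs^2,\qquad\Big\langle\sum d_i^q\Big\rangle_w\lesssim kPs^q .\tag{17}$$

**Step 4: the gaps.** Hölder's inequality and (17) give $\langle\sum|d_i|\rangle_w\gtrsim kPs$. The signed sum $\langle\sum d_i\rangle_w$ is an expected displacement, hence $O(P\bar s)=o(kPs)$. So $\langle\sum x_i^+\rangle_w\gtrsim kPs$, and $\mathbb E\,G_{\rm box}(\hat\alpha)\gtrsim Ps$.

For the average, stop the martingales $M_i$ at $\tau$. Rosenthal's inequality (Hall & Heyde, 1980, Theorem 2.12) states that a sum $M$ of martingale differences $D_t$ with conditional variances $v_t$ satisfies
$$\mathbb E|M|^q\lesssim\mathbb E\Big(\sum_tv_t\Big)^{q/2}+\sum_t\mathbb E|D_t|^q .$$
With Jensen's inequality and (17), it gives $\sum\mathbb EM_i^q\lesssim P(s\sqrt k)^q$. By (17) and Hölder's inequality we also have $\sum\mathbb EM_i^2\asymp Ps^2k$. Applying Hölder once more, and using $\mathbb EM_i=0$, we get $\sum\mathbb EM_i^-\gtrsim Ps\sqrt k$.

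By Cauchy–Schwarz, the event $\tau<T$ contributes only $O(\sqrt\theta\,Ps\sqrt k)$ to this sum. On $\tau\ge T$, identity (1) gives $\ell\,x_i(\bar\alpha)^+\ge M_i^--O(\bar s)$, and $\bar s=o(s\sqrt k)$. For small $\theta$ we conclude that $\mathbb E\,G_{\rm box}(\bar\alpha)\gtrsim Ps/\sqrt k$.

Finally, $Ps=\theta^{3/2}\sqrt P/k$ and $Q\le27$. Removing the conditioning costs a factor $0.4$, and both claims follow. ∎
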